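# A Short Proof of the Stability Theorem for Reward-Penalty Learning in 2×2 Bimatrix Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Papavassilopoulos on the differential equation associated with linear reward-penalty learning in 2×2 bimatrix games, where the success probabilities are less than one and the penalty parameters are positive. A factorization of the equation yields an explicit Lyapunov function, which shows that a unique equilibrium point is globally asymptotically stable. For small penalty parameters, the equilibrium points correspond one-to-one to the Nash solutions, provided that the number of solutions is finite and different from two; this proviso is necessary. In that case, the stability of each point and the speed of convergence are also obtained. No classification of phase portraits and no Poincaré–Bendixson theory are used.

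**Key Words.** Bimatrix games, reward-penalty algorithms, Nash solutions, Lyapunov functions.

## 1. Introduction

Our aim is to simplify the proof of the main result of Papavassilopoulos (Ref. 1, Theorem 2.2). Two players repeat a 2×2 game whose matrices they do not know, and they adjust their strategies by a linear reward-penalty rule. The mean motion obeys a planar differential equation. For success probabilities less than one, the theorem says that a unique equilibrium point of this equation is globally asymptotically stable. For small penalty parameters, it also matches the equilibrium points with the Nash solutions and describes the motion near them. We prove all five parts of the theorem, with one correction. The matching is false for games with exactly two or infinitely many solutions, which have payoff ties not considered in Ref. 1. We prove it for every other game.

The zero-sum case was studied in Ref. 2. Related schemes for 2×2 games appear in Ref. 3, of which we have seen only the introduction, and in Ref. 4. The only proof of the general theorem known to us is that of Ref. 1. It sorts the zero curves of the vector field into 24 configurations, reduces these to four, excludes cycles by Bendixson's criterion, and expands the Jacobian along a branch of equilibria. Ref. 5 uses a similar area-contraction argument for Q-learning. In both, the passage from the absence of cycles to convergence rests on Poincaré–Bendixson theory. Here, one identity, Eq. (6) below, gives both the global stability and the rate of spiraling. Apart from calculus, we need only the implicit function theorem and linearized stability.

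We have not found (6) in the literature, but the devices applied to it are known. The division into Cases A and B parallels the treatment of partnership and zero-sum games by Hofbauer and Hopkins (Ref. 6). The function of Case A is the neural network energy of Cohen and Grossberg and of Hopfield (Refs. 7 and 8). That of Case B modifies Volterra's entropy function, centered at the perturbed equilibrium as in Ref. 9. Our way of locating the equilibria follows Lemmas 3.5 and 4.6 of Ref. 10, which concern replicator-mutator dynamics.

Section 2 contains the whole proof, and the theorem is stated at its end. Section 3, which is not needed for the theorem, draws the consequence for the random scheme. Section 4 mentions some remaining questions.

## 2. The 2×2 Matrix Case

We begin with the static game. If row $i$ and column $j$ are chosen, player 1 succeeds with probability $a_{ij}$ and player 2 with probability $b_{ij}$, where

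$$0\le a_{ij}<1,\qquad 0\le b_{ij}<1.$$

Let $x$ and $y$ be the probabilities of row 1 and column 1, so that $z=(x,y)\in\Sigma=[0,1]^2$. The failure probabilities of row $i$ and column $j$ are

$$r_i(y)=1-a_{i1}y-a_{i2}(1-y),\qquad c_j(x)=1-b_{1j}x-b_{2j}(1-x).$$

They are affine, with values in $(0,1]$. Put

$$u(y)=r_2-r_1=\alpha y+a_{12}-a_{22},\qquad v(x)=c_2-c_1=\beta x+b_{21}-b_{22},$$

where $\alpha=a_{11}+a_{22}-a_{12}-a_{21}$ and $\beta=b_{11}+b_{22}-b_{12}-b_{21}$. A point $(p,q)\in\Sigma$ is a Nash solution if and only if

$$\max\{(1-p)u(q),\,-pu(q)\}\le0,\qquad \max\{(1-q)v(p),\,-qv(p)\}\le0. \tag{1}$$

A solution is *pure* if it is a vertex of $\Sigma$, and *mixed* otherwise. It is *strict* if $u(q)v(p)\ne0$, in which case it is pure. The following facts are familiar; we include a proof because ties are allowed.

**Lemma 2.1.** Let the number of solutions be finite and different from two. Then every solution is either strict, or interior with $\alpha\beta\neq0$. If an interior solution exists, the number of solutions is three when $\alpha\beta>0$ and one when $\alpha\beta<0$.

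**Proof.** Let $(p,q)$ be a solution that is not strict, say with $u(q)=0$. Then $v(p)=0$ too, since otherwise $(x,q)$ would be a solution for all $x\in[0,1]$ near $p$. Thus $u(y)=\alpha(y-q)$ and $v(x)=\beta(x-p)$. If $\alpha=0$, every $(p,y)$ is a solution. So $\alpha\ne0$, and likewise $\beta\ne0$.

Suppose that $(p,q)$ is on the boundary; after relabeling, $p=0$. Then $(0,y)$ is a solution whenever $\alpha(y-q)\le0$. Finiteness forces $q$ to be an endpoint; after relabeling, $q=0$ and $\alpha>0$. By symmetry, $\beta>0$. Hence

$$u(y)=\alpha y,\qquad v(x)=\beta x,\qquad \alpha,\beta>0. \tag{2}$$

This game has exactly the two solutions $(0,0)$ and $(1,1)$, which was excluded.

So $(p,q)$ is interior. At any solution $(x,y)$, the relation $x\ne p$ forces $y\in\{0,1\}$, and $y\ne q$ forces $x\in\{0,1\}$. The other solutions are therefore the vertices at which $(x-p)(y-q)$ has the sign of both $\alpha$ and $\beta$. There are two such vertices if $\alpha\beta>0$, and none if $\alpha\beta<0$. □

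### 2.1. Problem Statement

Fix $\kappa,\lambda,\mu>0$ and a step $\theta>0$ with $\theta\max\{1,\lambda,\kappa,\kappa\mu\}\le1$. At stage $k$, the players draw their actions independently according to $z_k=(x_k,y_k)$. Player 1 then changes $x_k$ by the following amount.

| | Success | Failure |
|---|---|---|
| Row 1 | $\theta(1-x_k)$ | $-\theta\lambda x_k$ |
| Row 2 | $-\theta x_k$ | $\theta\lambda(1-x_k)$ |

Player 2 treats $y_k$ in the same way, with $\kappa\theta$ and $\mu$ in place of $\theta$ and $\lambda$. The conditional mean of $z_{k+1}-z_k$ is $\theta W(z_k)$, where

$$W_1=x(1-x)u(y)+\lambda[(1-x)^2r_2(y)-x^2r_1(y)], \tag{3}$$

$$W_2=\kappa\{y(1-y)v(x)+\mu[(1-y)^2c_2(x)-y^2c_1(x)]\}. \tag{4}$$

We study the equation

$$\dot x=W_1(x,y),\qquad \dot y=W_2(x,y),\qquad (x,y)\in\Sigma. \tag{5}$$

Equation (10) of Ref. 1 is the case $\kappa=1$. We have $W_1(0,y)>0>W_1(1,y)$, and similarly for $W_2$. Hence trajectories cannot leave $\Sigma$, and all equilibrium points in $\Sigma$ are interior.

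### 2.2. Analysis

For $0\le s\le1$, define

$$m_\lambda(s)=2s(1-s)+\lambda[s^2+(1-s)^2]>0,\qquad \phi_\lambda(s)=\frac{s(1-s)+\lambda s^2}{m_\lambda(s)}.$$

Write $m=m_\lambda$, $n=\kappa m_\mu$, $\phi=\phi_\lambda$, $\psi=\phi_\mu$, and let

$$r=r_1+r_2,\qquad c=c_1+c_2,\qquad f=r_2/r,\qquad g=c_2/c.$$

Multiplying out, one checks that

$$W_1=m(x)\,r(y)\,[f(y)-\phi(x)],\qquad W_2=n(y)\,c(x)\,[g(x)-\psi(y)]. \tag{6}$$

The functions $\phi$ and $\psi$ have positive derivatives on $[0,1]$, because

$$\phi_\lambda'(s)=\lambda\,[s^2+(1-s)^2+2\lambda s(1-s)]\,/\,m_\lambda(s)^2. \tag{7}$$

Each of $f$ and $g$ is a quotient of affine functions, so its derivative has constant sign or vanishes identically.

**Global Stability.** Suppose that (5) has exactly one equilibrium point $\bar z=(\bar x,\bar y)$. We exhibit a smooth function $V$ on $\Sigma$ whose derivative along (5) satisfies $\dot V<0$ for $z\ne\bar z$.

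**Case A:** $f'g'>0$. Let $\sigma=\pm1$ be the common sign of $f'$ and $g'$, and take

$$V=\sigma\left[\int_0^x\phi(s)g'(s)\,ds+\int_0^y\psi(s)f'(s)\,ds-f(y)g(x)\right].$$

Then $V_x=-|g'|(f-\phi)$ and $V_y=-|f'|(g-\psi)$. By (6),

$$\dot V=-|g'|\,mr\,(f-\phi)^2-|f'|\,nc\,(g-\psi)^2,$$

which is negative except at $\bar z$.

**Case B:** $f'g'\le0$. Put $\xi=x-\bar x$ and $\eta=y-\bar y$. Since $f(\bar y)=\phi(\bar x)$, (6) gives

$$W_1/m(x)=r(y)[f(y)-f(\bar y)]-r(y)[\phi(x)-\phi(\bar x)].$$

The first term equals $r_2(y)-f(\bar y)r(y)$. It is affine and vanishes at $\bar y$, so it is $h_1\eta$, with $h_1=r(\bar y)f'(\bar y)$. Let $\delta>0$ be a lower bound for $r(y)\phi'(x)$ and $c(x)\psi'(y)$ on $\Sigma$. The mean value theorem, and the same argument for $W_2$, give

$$\xi W_1/m\le h_1\xi\eta-\delta\xi^2,\qquad \eta W_2/n\le h_2\xi\eta-\delta\eta^2,$$

where $h_2=c(\bar x)g'(\bar x)$ and $h_1h_2\le0$. For $w>0$, take

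$$V=w\int_{\bar x}^x\frac{s-\bar x}{m(s)}\,ds+\int_{\bar y}^y\frac{s-\bar y}{n(s)}\,ds.$$

Then

$$\dot V\le(wh_1+h_2)\xi\eta-\delta(w\xi^2+\eta^2).$$

The right side is negative definite if $(wh_1+h_2)^2<4w\delta^2$. This holds for $w=-h_2/h_1$ if $h_1h_2<0$, for large $w$ if $h_1=0$, and for small $w$ if $h_2=0$.

In either case, $V$ attains its minimum over $\Sigma$ only at $\bar z$, since the trajectory from any other point lowers $V$. By compactness, any neighborhood of $\bar z$ contains a set $U=\{V<V(\bar z)+\epsilon\}$ with $\epsilon>0$. No trajectory leaves $U$. On the compact set $\Sigma\setminus U$, the derivative $\dot V$ is bounded above by a negative constant, so all trajectories are in $U$ after a common finite time. We have obtained the following lemma.

**Lemma 2.2.** If (5) has exactly one equilibrium point, then this point is stable and attracts all of $\Sigma$ uniformly.

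**Location of the Equilibria.** Now let the game be as in Lemma 2.1. Keep $\kappa$ fixed, and let $\lambda,\mu\to0$ in any manner. By (3), an equilibrium point satisfies

$$x(1-x)u(y)=\lambda[x^2r_1(y)-(1-x)^2r_2(y)]. \tag{8}$$

Dividing by $x$ and by $1-x$ gives $(1-x)u(y)\le\lambda$ and $-xu(y)\le\lambda$. Likewise, $(1-y)v(x)\le\mu$ and $-yv(x)\le\mu$. By (1) and compactness, all equilibrium points eventually lie in any given neighborhood of the set of solutions.

Conversely, each solution $(p,q)$ is a zero of the polynomial field $W$ at $\lambda=\mu=0$. The Jacobian there is

$$J_0=\begin{bmatrix}-|u(q)|&0\\0&-\kappa|v(p)|\end{bmatrix}\qquad\text{or}\qquad J_0=\begin{bmatrix}0&\alpha p(1-p)\\ \kappa\beta q(1-q)&0\end{bmatrix}, \tag{9}$$

according as the solution is strict or interior. By Lemma 2.1, $J_0$ is invertible. The implicit function theorem shows that, for small $\lambda,\mu$, a fixed neighborhood of $(p,q)$ in $\mathbb R^2$ contains exactly one zero $\bar z$ of $W$, and that

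$$\bar z=(p,q)+O(\lambda+\mu).$$

This zero lies in $\Sigma$. That is clear for an interior solution. Near a strict solution, $u(y)$ and the bracket in (8) are both positive if $p=1$ and both negative if $p=0$. Thus $\bar x(1-\bar x)>0$, and likewise $\bar y(1-\bar y)>0$. The equilibrium points therefore correspond one-to-one to the solutions.

**Local Behavior.** The Jacobian at $\bar z$ is $J=J_0+O(\lambda+\mu)$. Since $J_0$ is diagonalizable, the eigenvalues also move by $O(\lambda+\mu)$. We use the principle of linearized stability: a positive eigenvalue implies instability, whereas real parts all below $-\gamma<0$ imply asymptotic stability, with local convergence $O(e^{-\gamma t})$.

At a strict solution, the eigenvalues of $J$ are

$$-|u(q)|+O(\lambda+\mu),\qquad -\kappa|v(p)|+O(\lambda+\mu), \tag{10}$$

so $\bar z$ is asymptotically stable. At an interior solution with $\alpha\beta>0$, we have $\det J<0$, so $\bar z$ is an unstable saddle.

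At an interior solution with $\alpha\beta<0$, the eigenvalues form a complex pair $-\rho\pm i\omega$, with

$$\omega=\sqrt{\kappa|\alpha\beta|\,p(1-p)q(1-q)}+O(\lambda+\mu).$$

Their real part is half the trace. By (6), the trace at an equilibrium point is exactly $-mr\phi'-nc\psi'$. Substituting (7), we get

$$\rho=\left[\lambda\,r(q)\frac{p^2+(1-p)^2}{4p(1-p)}+\kappa\mu\,c(p)\frac{q^2+(1-q)^2}{4q(1-q)}\right]\big(1+O(\lambda+\mu)\big). \tag{11}$$

Choose linear coordinates centered at $\bar z$ in which $J$ has the rows $(-\rho,-\omega)$ and $(\omega,-\rho)$. In the corresponding polar coordinates,

$$\dot R/R=-\rho+O(R),\qquad \dot\vartheta=\omega+O(R).$$

By Lemma 2.1, the solution is unique in this case. Hence so is the equilibrium point, and Lemma 2.2 gives $R\to0$. Every nonconstant trajectory therefore satisfies

$$t^{-1}\log|z(t)-\bar z|\to-\rho,\qquad \vartheta(t)/t\to\omega,\qquad\text{as } t\to\infty. \tag{12}$$

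We can now collect the results.

**Theorem 2.1** (Ref. 1, Theorem 2.2). Let $0\le a_{ij},b_{ij}<1$ and $\kappa,\lambda,\mu>0$.

(i) If $W_1=0$ and $W_2=0$ meet at exactly one point of $\Sigma$, this point is globally asymptotically stable in $\Sigma$.

In the remaining parts, the game and $\kappa$ are fixed, and $\lambda,\mu$ are sufficiently small.

(ii) If the number of solutions is finite and different from two, then (5) has the same number of equilibrium points, one within $O(\lambda+\mu)$ of each solution.

(iii) If the game has exactly three solutions, two pure and one mixed, then the equilibrium points near the pure ones are locally asymptotically stable, and the third is unstable.

(iv) If the game has a single solution and it is mixed, then (5) has a single equilibrium point, which tends to the solution as $\lambda,\mu\to0$. Every nonconstant trajectory spirals into this point, at the exponential rate $\rho$ of (11), which is linear in $\lambda,\mu$ to first order.

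(v) If the game has a single solution and it is pure, then (5) has a single equilibrium point, which tends to the solution as $\lambda,\mu\to0$. Every trajectory converges to this point exponentially, at the speed governed by the eigenvalues (10).

**Proof.** Part (i) is Lemma 2.2, and part (ii) was proved in locating the equilibria. By Lemma 2.1, the pure solutions in (iii) and (v) are strict. The mixed solutions in (iii) and (iv) are interior, with $\alpha\beta>0$ and $\alpha\beta<0$, respectively. The three parts now follow from (i), (ii), and the local behavior found above, including (10)–(12). □

**Remark 2.1.** Ref. 1 states (ii) without a condition on the game, but the count fails for every game that we have excluded.

First, $\psi$ maps $[0,1]$ onto itself, and the equilibrium points correspond to the zeros of $f(\psi^{-1}(g(x)))-\phi(x)$. This function is analytic on $[0,1]$ and positive at $0$. So there are finitely many equilibrium points, even if there are infinitely many solutions.

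Second, suppose that there are exactly two solutions. They cannot both be strict: they would then be opposite vertices, $u$ and $v$ would change sign, and a third solution would exist. By the proof of Lemma 2.1, the game is (2), up to relabeling. There $r_2\ge r_1$, so (8) forces $x\ge1/2$. For small $\lambda,\mu$, the only equilibrium point is thus the one near the strict solution $(1,1)$.

## 3. The Random Scheme

Ref. 1 passes from (5) to the sequence $z_k$ through its Theorem 2.1, a quoted estimate of the type developed by Norman (Ref. 11). For completeness, we derive the version needed in cases (iv) and (v), by the standard telescoping argument for weak errors (see Ref. 12). It is narrower than the wording in Ref. 1 in two respects: we assume a condition on the eigenvalues, and our payoff bound includes the distance from $\bar z$ to the Nash solution.

Fix $\kappa,\lambda,\mu$. Assume that (5) has a single equilibrium point and that the eigenvalues of $J$ have negative real parts. Let $\Phi_t$ be the flow of (5), and let $Y(t,s)$ be the transition matrix of the linearization along a trajectory.

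By Lemma 2.2, $DW(\Phi_tz)\to J$ uniformly on $\Sigma$. Hence $\|Y(t,s)\|\le Ce^{-\gamma(t-s)}$ for $t\ge s\ge0$, with $C,\gamma>0$ independent of the trajectory. It follows that

$$D\Phi_t=Y(t,0)\qquad\text{and}\qquad D^2\Phi_t=\int_0^tY(t,s)\,D^2W(\Phi_s)[D\Phi_s,D\Phi_s]\,ds$$

are both $O(e^{-\gamma t})$ on $\Sigma$. For a $C^2$ function $F$, the first two derivatives of $F_j=F\circ\Phi_{j\theta}$ are then $O(e^{-\gamma j\theta})$.

Given $z_i$, the vector $z_{i+1}-\Phi_\theta z_i$ is $O(\theta)$ and has mean $O(\theta^2)$. Taylor's formula at $\Phi_\theta z_i$, on the convex set $\Sigma$, gives

$$E F_j(z_{i+1})-E F_{j+1}(z_i)=O(\theta^2e^{-\gamma j\theta}).$$

Summing over $i+j=k-1$, we obtain

$$EF(z_k)-F(\Phi_{k\theta}z_0)=O(\theta), \tag{13}$$

with a constant that depends on $F$ only through bounds on its first two derivatives. Taking for $F$ the coordinates, the function $|z-\Phi_{k\theta}z_0|^2$, and the payoffs yields the following result.

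**Theorem 3.1.** If (5) has a single equilibrium point, at which the eigenvalues of $J$ have negative real parts, then

$$Ez_k=\Phi_{k\theta}z_0+O(\theta),\qquad E|z_k-\Phi_{k\theta}z_0|^2=O(\theta),$$

uniformly in $k\geq0$ and in the initial point $z_0\in\Sigma$. The constants may depend on the game and on $\kappa,\lambda,\mu$. In cases (iv) and (v) of Theorem 2.1, the expected payoffs are, for large $k$, within $O(\theta)+O(\lambda+\mu)$ of the Nash payoffs.

## 4. Conclusions

The global part of the theorem of Ref. 1 follows from the factorization (6) and two explicit Lyapunov functions. The local part follows from the matrices (9) and one trace. The argument needs no relation between $\lambda$ and $\mu$, and it allows the players to learn at different speeds. Two matters are not addressed here.

(i) With more than two actions, we know of no counterpart of (6). Our argument does not settle the questions on global behavior raised in Section 3 of Ref. 1.

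(ii) When there are three solutions, Theorem 3.1 does not apply. It would be useful to determine how the random scheme divides its time between the two stable points.
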